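# Accelerating Zeroth-Order Optimization with a Refined Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) optimizers divide a momentum by the root of a running second moment. ZO-AdaMM forms this second moment from squared gradient estimates, and R-AdaZO forms it from the squared momentum. The benefit established for this one-line change is a factor depending only on $\beta_1$, and it is unclear whether any benefit survives tuning of the baseline. This paper shows that the change improves the exponent of the condition number $\kappa$. We prove **(I)** *a dissipation inequality*, showing that the refined second moment acts as a friction on oscillating coordinates; **(II)** *an accelerated rate*, by which R-AdaZO with constant hyperparameters cuts the optimality gap of any smooth convex function tenfold in $O(d^{3/2}\kappa^{3/4})$ evaluations; and **(III)** *a separation*. On one stochastic problem with Rademacher perturbations, R-AdaZO needs $\tilde O(\kappa^{3/4})$ iterations, whereas ZO-AdaMM needs $\kappa^{1-o(1)}$ for every $\beta_1,\eta,\zeta$ and every $\beta_2\ge1/4$. The acceleration is obtained with $\beta_1>\sqrt{\beta_2}$, outside the range of the original analysis.

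## 1 Introduction

ZO optimization replaces gradients by finite differences along random directions. The error of such an estimate is proportional to the gradient itself, and noise of this kind is known to remove the acceleration that heavy-ball momentum gives on quadratics (Kidambi et al., 2018).

Shu et al. (2025) proposed R-AdaZO, which modifies ZO-AdaMM (Chen et al., 2019) by averaging $m_t^2$ instead of $g_t^2$ in the second moment. They explain its advantage by variance reduction. Their evidence compares two upper bounds, together with experiments at a shared learning rate. A smaller denominator also acts as a larger learning rate, so this evidence leaves a basic question open:

*Can squaring the momentum improve the dependence on the condition number, after both methods are tuned?*

We show that it can, through a mechanism other than variance reduction. The refined second moment is a mass that trails the momentum, and this lag removes energy from every coordinate that oscillates (Sec. 4). When the second moment forgets much faster than the first, the energy removed pays for the ZO noise (Sec. 5.2). This yields an accelerated rate that ZO-AdaMM cannot match (Sec. 5.3).

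Our contributions are as follows.

- We prove a dissipation inequality for R-AdaZO that holds for all $\beta_1,\beta_2\in[0,1)$.
- We prove that the unmodified algorithm has iteration complexity of order $\kappa^{3/4}$ on smooth convex functions, with the usual statistical term for additive noise.
- We prove a $\kappa^{1-o(1)}$ lower bound for a class of adaptive momentum methods that contains ZO-AdaMM with Rademacher perturbations.

## 2 Related Work

**Adaptive ZO Update Rules.** The closest work is Shu et al. (2025), who bound the gradient norm on nonconvex problems for $\beta_1\le\sqrt{\beta_2}$. Essentially the same update appeared in first-order form as AdaMomentum (Wang et al., 2021), with non-accelerated guarantees. Dbouk et al. (2026) argue that coordinate-wise adaptivity gives ZO-Adam no advantage over tuned ZO-SGD. Song et al. (2026) derive mean-square stability thresholds for ZO methods with a frozen preconditioner. Our result depends on the motion of the preconditioner, which freezing removes.

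**Acceleration with Momentum.** Heavy ball with fixed parameters does not accelerate under multiplicative noise (Kidambi et al., 2018), nor on general smooth strongly convex functions with exact gradients (Goujaud et al., 2025). Orvieto (2026) obtains a halving time $O(\kappa^{3/4})$ for heavy ball, assuming exact gradients and a Lipschitz Hessian. We need neither assumption. Methods designed for acceleration attain $\sqrt\kappa$ under ZO or multiplicative noise (Nesterov & Spokoiny, 2017; Vaswani et al., 2019), and there are redesigned Adam-type methods with accelerated rates (Yu et al., 2026). Our subject is the existing update, for which we know of no accelerated guarantee.

**Energy Methods.** Energy functions for Adam are used by Barakat & Bianchi (2021). Position–momentum cross terms are a standard tool, as in Maddison et al. (2018). Karoni et al. (2023) add to momentum methods a friction that grows with kinetic energy. We find that R-AdaZO already contains a friction of a similar kind.

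## 3 Background

We minimize $F(\theta)=\mathbb E_\xi f(\theta;\xi)$ over $\mathbb R^d$, with minimizer $\theta^*$ and minimum $F^*$. Operations on vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb E_t$ for expectation given the first $t$ iterations. The letters $C,c$ denote positive absolute constants that may change between lines.

**ZO Gradient Estimation.** With $K$ independent unit directions, the estimator is
$$g=\frac dK\sum_{j=1}^K\frac{f(\theta+\mu u_j;\xi)-f(\theta;\xi)}{\mu}\,u_j. \tag{1}$$
The directions are uniform on the sphere (*spherical*) or on $\{\pm d^{-1/2}\}^d$ (*Rademacher*). Except in Cor. 5.4, we take the limit $\mu\to0$, in which the quotients are directional derivatives.

**Adaptive ZO Optimization.** Start from $m_0=v_0=0$ and let $g_t$ be the estimate at $\theta_{t-1}$. For $\eta,\zeta>0$, R-AdaZO iterates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2,\quad \theta_t=\theta_{t-1}-\frac{\eta\,m_t}{\sqrt{v_t+\zeta}}. \tag{2}$$
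ZO-AdaMM uses $g_t^2$ in place of $m_t^2$. Throughout, $a=1-\beta_1$ and $b=1-\beta_2$.

## 4 Damping by the Refined Second Moment

This section fixes notation and gives intuition. Define
$$p_t=\frac{m_t}{\sqrt\zeta},\quad s_t=\sqrt{1+\frac{v_t}\zeta},\quad x_t=\frac{\theta_t-\theta^*}{\eta},\quad \hat g_t=\frac{a\,g_t}{\sqrt\zeta},\quad \Phi(x)=\frac{a\,(F(\theta^*+\eta x)-F^*)}{\eta\sqrt\zeta}.$$
Then $s_t\ge1$, and (2) becomes
$$p_t=\beta_1p_{t-1}+\hat g_t,\qquad s_t^2=\beta_2s_{t-1}^2+b\,(1+p_t^2),\qquad x_t=x_{t-1}-p_t/s_t. \tag{3}$$

### 4.1 Heating in First Moment Estimates

System (3) describes a particle with momentum $p_t$ and mass $s_t$ in the potential $\Phi$. Each estimate adds energy of order $\|\hat g_t\|^2$, and the friction $a$ removes it. Fast progress along flat directions requires small $a$. With constant mass, the steep directions then heat up and become unstable.

### 4.2 Cooling in Second Moment Estimates

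With $x_{-1}=x_0$, define the energy
$$H_t=\beta_1\Phi(x_{t-1})+\sum_{i=1}^d\mathcal K(p_{t,i},s_{t,i}),\qquad \mathcal K(p,s)=\frac{p^2+(s-1)^2}{2s}. \tag{4}$$
For fixed $p$, the function $\mathcal K$ is minimized at $s^2=1+p^2$. This is exactly the value toward which (3) moves $s_t^2$, so the refined second-moment update is a descent step on the energy. It removes much energy when $p_t^2$ oscillates and little when $p_t^2$ varies slowly. It therefore damps the steep directions and largely spares the flat ones. The update of ZO-AdaMM has no such target.

### 4.3 Final Parameter Choice

Let $\Delta,R,\kappa,\rho,\nu$ be the problem constants of Sec. 5.1. Let $A$ be a large absolute constant; the constants $C,c$ never depend on it. For a ratio $q\in[1,\sqrt\kappa]$, take an integer
$$T\ge A^{10}\Big(\frac{\rho\sqrt d\,\kappa}{\sqrt q}+\frac{\nu^2R^2}{\Delta^2}\Big), \tag{5}$$
and set
$$1-\beta_1=\frac AT,\qquad 1-\beta_2=q(1-\beta_1),\qquad \eta=\frac{A^2R}{T},\qquad \zeta=\frac{\Delta^2}{A^2R^2}. \tag{6}$$
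Here $\zeta$ is a tuned parameter, which sets the scale at which the damping takes effect.

## 5 Theoretical Analysis

We state the assumptions (Sec. 5.1), analyze the energy (Sec. 5.2), and then give the upper and lower bounds (Sec. 5.3).

### 5.1 Assumptions and Preliminaries

**Assumption 1.** $F$ is convex with $L$-Lipschitz gradient, $F(\theta_0)-F^*\le\Delta$, and $\|\theta-\theta^*\|\le R$ whenever $F(\theta)-F^*\le\Delta$. We set $\kappa=LR^2/\Delta$.

**Assumption 2.** For some $\rho\ge1$ and $\nu\ge0$,
$$\mathbb E_tg_{t+1}=\nabla F(\theta_t),\qquad \mathbb E_t\|g_{t+1}\|^2\le\rho\|\nabla F(\theta_t)\|^2+\nu^2.$$

**Remark.** Smoothness forces $\kappa\ge2$. If $F$ is $\lambda$-strongly convex, we may take $\kappa=2L/\lambda$. For both direction laws, (1) satisfies $\mathbb E\|g\|^2=(1+\frac{d-1}K)\,\mathbb E\|\nabla f\|^2$. Exact function values thus give $\rho=1+(d-1)/K$ and $\nu=0$.

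### 5.2 Analysis of the Energy

We first quantify the cooling (proof in Appx. A.1).

**Lemma 5.1.** *Under Assumps. 1 and 2, for all $\beta_1,\beta_2\in[0,1)$,*
$$\mathbb E_tH_{t+1}\le H_t-\frac a2\sum_i\frac{p_{t,i}^2}{s_{t,i}}-\frac1{2b}\,\mathbb E_t\sum_i\frac{(s_{t+1,i}-s_{t,i})^2}{s_{t,i}}+\frac12\mathbb E_t\|\hat g_{t+1}\|^2.$$

**Remark.** The first negative term is ordinary friction. The second comes from the refinement.

We next show that the second term controls all the heating (proof in Appx. A.2). Let $\tau$ be the first $t$ with $H_t>40$, capped at $T$.

**Lemma 5.2.** *Under Assumps. 1 and 2 and the choices (5)–(6),*
$$\mathbb E\sum_{t<\tau}\|\hat g_{t+1}\|^2\le CA^{-4}.$$

**Remark.** Bounded energy alone would bound this sum only by a multiple of $\rho\kappa/T$, which forces $T\gtrsim\rho\kappa$. The proof shows that a large gradient must change $p_t^2$, hence change $s_t$, and hence dissipate energy.

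### 5.3 Accelerated Convergence and Separation

The two lemmas give our upper bound (proofs in Appx. A.3 and A.4).

**Theorem 5.3.** *Under Assumps. 1 and 2 and the choices (5)–(6), R-AdaZO satisfies $F(\theta_T)-F^*\le\Delta/10$ with probability at least $9/10$. In particular, for $q=\sqrt\kappa$ it suffices to take*
$$T=O\big(\rho\sqrt d\,\kappa^{3/4}+\nu^2R^2/\Delta^2\big).$$

**Corollary 5.4.** *Let $f=F$ be $L$-smooth and $\lambda$-strongly convex, with $F(\theta_0)-F^*\le\Delta$. Let $0<\varepsilon<\Delta$, $0<\delta<1/2$ and $J=\lceil\log_2(\Delta/\varepsilon)\rceil$. Use spherical directions with $K=1$ and $0<\mu^2\le\varepsilon\lambda/(2dL^2)$. With probability at least $1-\delta$, restarted R-AdaZO finds an $\varepsilon$-optimal point within*
$$O\big(d^{3/2}(L/\lambda)^{3/4}J\log(J/\delta)\big)$$
*function evaluations.*

**Remark.** The bound (5) improves with the square root of $q=(1-\beta_2)/(1-\beta_1)$. Any $q>2$ has $\beta_1>\sqrt{\beta_2}$. The resulting rate is better than the $O(\rho\kappa)$ rate of SGD once $\kappa\gg d^2$. The theorem also covers first-order oracles, so with exact gradients (2) cuts the gap tenfold in $O(\sqrt d\,\kappa^{3/4})$ steps.

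We now turn to ZO-AdaMM. Call an iteration
$$\tilde m_t=\beta \tilde m_{t-1}+g_t,\qquad \theta_t=\theta_{t-1}-h_t\tilde m_t,\qquad \tilde m_0=0,$$
a *scalar rule* if $\beta\in[0,1)$, each $h_t>0$ is a measurable function of $\|g_1\|,\dots,\|g_t\|$, and $h_{t+1}\le2h_t$.

With one Rademacher direction, all entries of $g_t^2$ are equal. ZO-AdaMM is then a scalar rule with $h_t=a\eta/\sqrt{v_t+\zeta}$, provided $\beta_2\ge1/4$. This remains true with any non-increasing learning rate schedule and with the AMSGrad maximum. The following is proved in Appx. A.5.

**Theorem 5.5.** *Fix $\delta\in(0,1/4)$. For all large $\kappa$ there is a problem of dimension $d=O(\log\kappa)$ on which (1), with one Rademacher direction, has the following properties.*

1. *Assumps. 1 and 2 hold with condition number $\kappa$, with $\rho=O(d)$, and with $\nu^2R^2/\Delta^2\le\kappa^\delta$. Hence R-AdaZO reaches gap $\Delta/10$ in $O(\kappa^{3/4}\log^{3/2}\kappa)$ iterations with probability at least $9/10$.*
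2. *Every scalar rule satisfies*
$$\min_{t\le\kappa^{1-\delta}}F(\theta_t)-F^*>\Delta/3$$
*with probability $1-o(1)$ as $\kappa\to\infty$, uniformly over rules.*

**Remark.** The problem does not depend on the rule, so the separation holds even if ZO-AdaMM is tuned for this very problem. The obstruction is angular momentum. Noise creates it, and a scalar step size cannot remove it. R-AdaZO escapes because $m_t^2$ differs across coordinates even when $g_t^2$ does not.

## 6 Conclusion

Squaring the momentum changes the iteration complexity of an adaptive ZO method from nearly $\kappa$ to at most order $\kappa^{3/4}$, by turning the second moment into a friction.

The result has three limits. First, the upper bound holds for both direction laws, but the lower bound is proved only for one Rademacher direction. Second, we do not know whether the exponent $3/4$ or the factor $\sqrt d$ is optimal for R-AdaZO, and methods designed for acceleration remain faster. Third, we report no experiments. Those of Shu et al. use $q=0.1$ and are not explained by this mechanism.

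## Appendix A: Proofs

In A.1–A.3, write $\nabla_t=\nabla\Phi(x_t)$ and $e_{t+1}=\hat g_{t+1}-\nabla_t$, so that $\mathbb E_te_{t+1}=0$.

### A.1 Proof of Lemma 5.1

Fix a coordinate and write $s=s_t$, $s'=s_{t+1}$. Updating the momentum gives
$$\mathbb E_t\mathcal K(p_{t+1},s)-\mathcal K(p_t,s)=\frac{-(1-\beta_1^2)p_t^2+2\beta_1p_t\nabla_t+\mathbb E_t\hat g_{t+1}^2}{2s}.$$
By (3), $1+p_{t+1}^2=s^2+(s'^2-s^2)/b$. Updating the mass therefore gives
$$\mathcal K(p_{t+1},s')-\mathcal K(p_{t+1},s)=\frac{s'-s}2\Big(1-\frac{1+p_{t+1}^2}{ss'}\Big)=\frac{(s'-s)^2}{2ss'}\Big(s-\frac{s+s'}b\Big)\le-\frac{(s'-s)^2}{2bs}.$$
By convexity, $\Phi(x_t)-\Phi(x_{t-1})\le-\langle\nabla_t,p_t/s_t\rangle$. Multiply this by $\beta_1$ and add the two displays, summed over coordinates. The cross terms cancel. Using $1-\beta_1^2\ge a$ and $s\ge1$ finishes the proof. ∎

### A.2 Proof of Lemma 5.2

**Setup.** Under (6), $\Phi(x)=(F(\theta^*+\eta x)-F^*)/\Delta$. This function is convex and $\ell$-smooth with $\ell=A^4\kappa/T^2$, and $H_0\le\Phi(x_0)\le1$. Convexity gives $\|x\|\le r\max(1,\Phi(x))$, where $r=T/A^2$.

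Since $q\le\sqrt\kappa$, (5) gives $\rho\sqrt\ell\le A^{-8}$, and (6) gives $a\le b\le\sqrt\ell/A$. Put $n=\lfloor1/(A\sqrt\ell)\rfloor$. Substitution shows
$$n^2\ell\le A^{-2},\qquad \max(b,\sqrt\ell)\le\frac1n,\qquad \rho\Big(\frac1n+a^2T+\frac1{n^2}\sqrt{\frac{dT}b}\Big)\le CA^{-4}. \tag{7}$$

Smoothness gives $\|\nabla\Phi\|^2\le2\ell\Phi$, and therefore
$$\Phi(x_t)\le2\Phi(x_{t-1})+\ell\|p_t/s_t\|^2\le4H_t. \tag{8}$$
From (4) and (8), for $t<\tau$,
$$\|s_t\|_\infty\le C,\qquad\|p_t\|\le C,\qquad\|\nabla_t\|^2\le C\ell,\qquad\|x_t\|\le Cr. \tag{9}$$

Define
$$G=\mathbb E\sum_{t<\tau}\|\nabla_t\|^2,\quad N=\mathbb E\sum_{t<\tau}\|\hat g_{t+1}\|^2,\quad P=\mathbb E\sum_{t<\tau}\|p_t\|^2,\quad D=\frac1b\,\mathbb E\sum_{t<\tau}\|s_{t+1}-s_t\|^2.$$
By (9), $G$ is finite. Assump. 2 and (5) give $N\le\rho G+A^{-6}$, and we also have $\mathbb E\sum_{t<\tau}\|e_{t+1}\|^2\le N$. Summing Lemma 5.1 up to $\tau$ gives
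$$\mathbb EH_\tau\le1+N/2,\qquad aP+D\le C(1+N). \tag{10}$$

**Step 1: the gradient varies slowly.** Let $V=\mathbb E\sum_{1\le t<\tau}\|\nabla_t-\nabla_{t-1}\|^2$ and $z_t=p_t/s_t$. Co-coercivity gives $\|\nabla_t-\nabla_{t-1}\|^2\le-\ell\langle\nabla_t-\nabla_{t-1},z_t\rangle$. Summing by parts, with $z_0=0$,
$$V\le\ell\,\mathbb E\Big[\sum_{t\le\tau-2}\langle\nabla_t,z_{t+1}-z_t\rangle-\langle\nabla_{\tau-1},z_{\tau-1}\rangle\Big],$$
where
$$z_{t+1}-z_t=\frac{\nabla_t-ap_t+e_{t+1}}{s_t}-\frac{p_{t+1}(s_{t+1}-s_t)}{s_ts_{t+1}}.$$

By (9), the terms of the sum without $e_{t+1}$ contribute at most $C(G+a^2T+bD)$, and the boundary term at most $C\sqrt\ell$. The sum $\sum_{t<\tau}\langle\nabla_t/s_t,e_{t+1}\rangle$ has mean zero. Dropping its last term costs at most $C\sqrt\ell\,\mathbb E\|e_\tau\|\le C\sqrt{\ell N}$. With (7) and (10), we obtain
$$V\le C\ell\big(G+a^2T+(1+N)/n\big). \tag{11}$$

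**Step 2: a large gradient changes $p_t^2$.** All reals $y_0,y_1,y_2$ satisfy
$$(y_1-y_0)^2\le|y_1^2-y_0^2|+2|y_2^2-y_1^2|+2(y_2-2y_1+y_0)^2. \tag{12}$$
If $y_0y_1\ge0$, the first term suffices. If $y_1y_2\ge0$, then $(y_2-y_1)^2\le|y_2^2-y_1^2|$, and the last two terms suffice. Otherwise $y_0-y_1$ and $y_2-y_1$ have the same sign, and the last term suffices.

For $t+2n<\tau$ and $j\in\{0,1\}$, write $p_{t+(j+1)n}-p_{t+jn}=n\nabla_t+E_{t,j}$, where
$$E_{t,j}=\sum_{k=t+jn}^{t+(j+1)n-1}(\nabla_k-\nabla_t-ap_k+e_{k+1}).$$
We bound the three parts of this sum by Cauchy–Schwarz, by (9), and by orthogonality of the martingale differences $e_{k+1}\mathbf 1_{k<\tau}$. This gives
$$\mathbb E\sum_{t+2n<\tau}\|E_{t,j}\|^2\le C(n^4V+n^2a^2T+nN).$$
Applying (12) to each coordinate of $p_t,p_{t+n},p_{t+2n}$ gives
$$n^2\|\nabla_t\|^2\le C\big(\|p_{t+n}^2-p_t^2\|_1+\|p_{t+2n}^2-p_{t+n}^2\|_1+\|E_{t,0}\|^2+\|E_{t,1}\|^2\big).$$

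**Step 3: changes of $p_t^2$ dissipate energy.** Put $\delta_t=\|s_t^2-s_{t-1}^2\|_1$, with $s_{-1}=s_0$. The identity $1+p_t^2=s_{t-1}^2+(s_t^2-s_{t-1}^2)/b$ gives
$$\|p_{t+n}^2-p_t^2\|_1\le\frac{\delta_t+\delta_{t+n}}b+\sum_{k=t}^{t+n-1}\delta_k.$$
Since $n\le1/b$, it follows from (9) and Cauchy–Schwarz that
$$\mathbb E\sum_{t+n<\tau}\|p_{t+n}^2-p_t^2\|_1\le\frac3b\,\mathbb E\sum_{t<\tau}\delta_t\le C\sqrt{dTD/b}.$$

**Step 4: conclusion.** The last $2n$ indices before $\tau$ contribute at most $Cn\ell\le C/n$ to $G$. Steps 2 and 3 therefore give
$$G\le C\Big(n^{-2}\sqrt{dTD/b}+n^2V+a^2T+(1+N)/n\Big).$$
Insert (11). For large $A$, the term $Cn^2\ell G\le CA^{-2}G$ is absorbed on the left. Then (7) and (10) give $\rho G\le CA^{-4}(1+N)$. Hence $N\le CA^{-4}(1+N)$, and so $N\le CA^{-4}$ for large $A$. ∎

### A.3 Proof of Thm. 5.3

Let $Y_t=\langle p_t,x_{t-1}\rangle$, so $Y_0=0$. Convexity gives $\langle\nabla_t,x_t\rangle\ge\Phi(x_t)$, and hence
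$$\mathbb E_tY_{t+1}=\beta_1\langle p_t,x_t\rangle+\langle\nabla_t,x_t\rangle\ge(1-a)Y_t-\|p_t\|^2+\Phi(x_t).$$
By (9), $|Y_t|\le Cr$ for $t<\tau$, and $\mathbb E|Y_\tau|\le Cr(1+\sqrt N)$. Lemma 5.2 and (10) give $P\le CT/A$. Summing up to $\tau$,
$$\mathbb E\sum_{t<\tau}\Phi(x_t)\le C(r+aTr+P)\le CT/A.$$

We have $(s_t-1)^2\le s_t^2-1$. The vector $s_t^2-1$ is an exponential average of $p_t^2$ started at zero, so $\sum_{t<\tau}\|s_t^2-1\|_1\le\sum_{t<\tau}\|p_t\|^2$. It follows that $\mathbb E\sum_{t<\tau}H_t\le CT/A$. Thus some deterministic $t_0<T$ has $\mathbb E[H_{t_0}\mathbf 1_{t_0<\tau}]\le C/A$.

Lemma 5.1 and $H_t\ge0$ give
$$\mathbb E[H_{t+1}\mathbf 1_{t+1<\tau}]\le\mathbb E[H_{t+1}\mathbf 1_{t<\tau}]\le\mathbb E[H_t\mathbf 1_{t<\tau}]+\tfrac12\mathbb E[\|\hat g_{t+1}\|^2\mathbf 1_{t<\tau}].$$
Iterating from $t_0$ yields $\mathbb E[H_T\mathbf 1_{\tau=T}]\le C/A+N/2\le C/A$.

By (8) and Markov's inequality, $\mathbb P(\tau=T,\ \Phi(x_T)>1/10)\le C/A$. By (10), $\mathbb P(\tau<T)\le(1+N/2)/40$. For large $A$, both probabilities are at most $1/20$. ∎

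### A.4 Proof of Cor. 5.4

Let $F_\mu$ be the average of $F$ over balls of radius $\mu$. Then $\mathbb Eg=\nabla F_\mu$ (Flaxman et al., 2005). The function $F_\mu$ is $L$-smooth and $\lambda$-strongly convex. It satisfies $F\le F_\mu\le F+L\mu^2/2$ and $\|\nabla F-\nabla F_\mu\|\le L\mu$. Hence
$$\mathbb E\|g\|^2\le2d\|\nabla F\|^2+d^2L^2\mu^2/2\le4d\|\nabla F_\mu\|^2+5d^2L^2\mu^2.$$

Suppose stage $j\in\{0,\dots,J-1\}$ starts with gap at most $\Delta_j=2^{-j}\Delta>\varepsilon$. Apply Thm. 5.3 to $F_\mu$, with gap bound $2\Delta_j$ and $R^2=4\Delta_j/\lambda$. The noise term in (5) is at most $3d$, so $T=O(d^{3/2}(L/\lambda)^{3/4})$.

With probability at least $9/10$, the output has $F$-gap at most $\Delta_j/5+L\mu^2/2\le\Delta_j/2$. Make $\lceil\log_{10}(J/\delta)\rceil$ independent runs per stage and keep the best output. A union bound over the stages finishes the proof. ∎

### A.5 Proof of Thm. 5.5

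Notation is local to this subsection, and $\kappa$ is large in terms of $\delta$. Put
$$k=\lceil800\log\kappa\rceil,\qquad\Lambda=\kappa^{\delta/10},\qquad n=\lceil\log_2\Lambda\rceil,\qquad T=\lfloor\kappa^{1-\delta}\rfloor,\qquad a=1-\beta.$$

**The problem.** Write $\theta=(x,y)\in\mathbb R^k\times\mathbb R^k$. With probability $1-1/\Lambda$ a sample is *ordinary*:
$$f=\frac{\|x\|^2}{2(1-1/\Lambda)}+\frac{x^\top Mx+\langle\omega,x\rangle}{\sqrt k},$$
where $M$ and $\omega$ have independent standard Gaussian entries. Otherwise it is *rare*: $f=\Lambda\|y-U\|_1$, with $U$ uniform on $[-1,1]^k$. Then
$$F-F^*=\tfrac12\|x\|^2+\sum_{l=1}^k\phi(y_l),$$
where $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-1/2$ otherwise.

Start with $\|x_0\|=1$ and with every coordinate of $y$ equal to $\bar y=\kappa/(4k)$. Assump. 1 holds with $L=1$, $\Delta=\kappa/4$ and $R=\kappa/2$.

The estimator is $g_t=\sigma_t(u_t,u_t')$, where $(u_t,u'_t)$ is uniform on $\{\pm1\}^{2k}$ and $\sigma_t=\langle\nabla f,(u_t,u_t')\rangle$. Let $X_t=\sqrt{1+\|x_t\|^2}$.

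- On an ordinary step, given the past and $u_{t+1}$, the scalar $\sigma_{t+1}$ is Gaussian. Its mean is $\langle x_t,u_{t+1}\rangle/(1-1/\Lambda)$ and its variance is $1+2\|x_t\|^2+2\langle x_t,u_{t+1}\rangle^2/k\in[X_t^2,4X_t^2]$.
- On a rare step, $\sigma_{t+1}$ is $\Lambda$ times the sum of the $k$ signs $\operatorname{sign}(y_t-U)\,u'_{t+1}$. These signs are uniform and independent of the past and of $u_{t+1}$.

So Assump. 2 holds with $\rho=O(d)$ and $\nu^2=O(d^2\Lambda)$. With Thm. 5.3, this proves part 1.

Let $\mathcal X$ be generated by the sample types, the variables $M,\omega,u_t$, and the sign products on rare steps. Let $p_t$ be the $x$-block of $\tilde m_t$. Since $\|g_t\|=\sqrt d\,|\sigma_t|$, the processes $x_t,p_t,\sigma_t,h_t$ are $\mathcal X$-measurable. Given $\mathcal X$, the vectors $u_t'$ on ordinary steps are independent and uniform.

**Step 1: typical events.** Let $\Pi_t$ be a plane containing $x_t$ and $p_t$. Call step $t+1$ *good* if it is ordinary and $|\sigma_{t+1}|\ge X_t/\Lambda$. Given the past, a step fails to be good with probability at most $2/\Lambda$. Gaussian tails, Hoeffding's inequality and union bounds show that the following hold up to time $T$ with probability $1-o(1)$.

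- **(E1)** For every $t$, $\|\sigma_{t+1}u_{t+1}\|\le\Lambda^2X_t$, and the projection of $u_{t+1}$ onto $\Pi_t$ has squared norm at most $k/100$.
- **(E2)** The first $n$ steps are good. Among any $n$ consecutive steps, at most $\lceil20/\delta\rceil$ are not good.

**Step 2: angular momentum grows.** Suppose $\beta>3/4$. Let $J_t=\|x_t\wedge p_t\|$ be the area of the parallelogram spanned by $x_t$ and $p_t$, and put $r_t=X_t/\|p_t\|$. We claim that, with probability $1-o(1)$:

- **(E3)** For $1\le t\le T$, we have $J_t>0$ and $\sum_{1\le i<t}\min(r_i^2,1)\le C(at+\log\kappa+\log^+J_t)$.

Suppose $J_t>0$, and let $\perp$ denote projection orthogonal to $x_t$. Because $x_{t+1}-x_t$ is parallel to $p_{t+1}$,
$$J_{t+1}=\|x_t\wedge p_{t+1}\|=\beta J_t\|e+w\|,\qquad e=\frac{p_t^\perp}{\|p_t^\perp\|},\qquad w=\frac{\sigma_{t+1}u_{t+1}^\perp}{\beta\|p_t^\perp\|}.$$

Let $\psi(z)$ be $\log(1+z)$ clipped to $[-\log2,\log2]$. On $[-1,\infty)$ it is nondecreasing, 2-Lipschitz, and at least $z-z^2$. Put $Z_t=\psi(2\langle e,w\rangle+\|w\|^2)$, and put $Z_t=0$ if $J_t=0$.

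Condition on the past and the sample type. On a rare step, condition also on $\sigma_{t+1}$. Write $\lambda^2=\mathbb E\|w\|^2$. The description of $\sigma_{t+1}$ and Khintchine's inequality give
$$\mathbb E\langle e,w\rangle=0,\qquad\mathbb E\langle e,w\rangle^2\le C\lambda^2/k,\qquad\mathbb E\|w\|^4\le C\lambda^4.$$
On an ordinary step we also have $\lambda\ge r_t$. There are two cases.

- If $\lambda$ is below a small absolute constant, then $\mathbb EZ_t\ge\lambda^2-C\lambda^2/k-C\lambda^4\ge\lambda^2/2$, and $\mathbb EZ_t^2\le C\lambda^2$.
- Otherwise, Markov's inequality applied to $u_{t+1}$ gives $|\langle e,w\rangle|\le k^{-1/4}\|w\|$ outside an event of probability $Ck^{-1/2}$. Off that event the argument of $\psi$ is at least $\|w\|^2/2-2k^{-1/2}$. The Paley–Zygmund inequality then gives $\mathbb EZ_t\ge\mathbb E\psi(\|w\|^2/2)-Ck^{-1/2}\ge c$.

Averaging over the extra conditioning,
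$$\mathbb E_tZ_t\ge c\min(r_t^2,1),\qquad\mathbb E_tZ_t^2\le C\,\mathbb E_tZ_t.$$
Since $|Z_t|\le1$, a small absolute constant $\vartheta$ satisfies $\mathbb E_t\exp(-\vartheta Z_t)\le\exp(-\frac\vartheta2\mathbb E_tZ_t)$. By Ville's inequality, with probability at least $1-1/\kappa$,
$$\sum_{1\le i<t}Z_i\ge\frac12\sum_{1\le i<t}\mathbb E_iZ_i-C\log\kappa\qquad\text{for all }t.$$

On (E1) and (E2), we have $J_1\ge1/\Lambda$. Also $\|e+w\|^2\ge1-\langle e,u_{t+1}\rangle^2/\|u_{t+1}^\perp\|^2\ge1/2$. So $J_t$ stays positive and $2\log(J_{t+1}/J_t)\ge2\log\beta+Z_t$. Summing, with $\log\beta\ge-2a$, proves (E3).

From now on assume (E1), (E2), and, if $\beta>3/4$, (E3). These events are $\mathcal X$-measurable.

**Step 3: a bounded trajectory has small total step size.** Fix $t\le T$ and define
$$\gamma_j=\sum_{i=j}^t\beta^{i-j}h_i,\qquad\Gamma=\sum_{n<j\le t}\gamma_j,\qquad\bar h=\max\big(\{1\}\cup\{h_i:n<i\le t\}\big).$$
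Then $\theta_t=\theta_0-\sum_{j\le t}\gamma_jg_j$, and
$$\Gamma\le\min(t,1/a)\sum_{n<i\le t}h_i. \tag{13}$$
We claim that
$$\max_{i\le t}\|x_i\|\le\kappa^5\bar h\quad\Longrightarrow\quad\Gamma\le C\Lambda^7t\log\kappa. \tag{14}$$

We first show $\bar h\le\Lambda^3$. Otherwise $\bar h=h_i$ for some $i>n$, and $h_j\ge\bar h/\Lambda$ for all $j\in(i-n,i]$. At a good step $j$ in this window, the component of $x_j$ orthogonal to $\Pi_{j-1}$ gives
$$\|x_j\|\ge h_j|\sigma_j|\ge\bar h\Lambda^{-2}X_{j-1}\ge\bar h^{1/3}X_{j-1}.$$
By (E2), the window contains $c_\delta\log\kappa$ consecutive good steps, for some $c_\delta>0$. So some $\|x_j\|$ is at least $\bar h^{(c_\delta/3)\log\kappa}>\kappa^5\bar h$, a contradiction.

If $\beta\le3/4$, then (13) now proves (14). Suppose $\beta>3/4$. The bound on $x$ and (E1) give $J_t\le\kappa^C$, so (E3) yields
$$\sum_{1\le i<t}\min(r_i^2,1)\le C(at+\log\kappa). \tag{15}$$

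Let $\chi_i=\langle x_i,p_i\rangle/\|p_i\|^2$, and let $\hat\chi_i$ be $\chi_i$ clipped to $[-1,1]$. If $r_i\le1/(4\Lambda^2)$, then $|\chi_i|\le1/2$ and
$$\|p_{i+1}-p_i\|\le(a+\Lambda^2r_i)\|p_i\|\le\|p_i\|/2.$$
Nonzero vectors satisfy $\big\|\frac p{\|p\|^2}-\frac{p'}{\|p'\|^2}\big\|=\frac{\|p-p'\|}{\|p\|\|p'\|}$. Hence
$$\chi_{i+1}=\frac{\langle x_i,p_{i+1}\rangle}{\|p_{i+1}\|^2}-h_{i+1}\le\chi_i+2r_i(a+\Lambda^2r_i)-h_{i+1}.$$
Consequently
$$\min(h_{i+1},\tfrac12)\le\hat\chi_i-\hat\chi_{i+1}+a^2+48\Lambda^4\min(r_i^2,1).$$
This inequality also holds when $r_i>1/(4\Lambda^2)$, because its last term is then at least 3.

Sum it over $1\le i<t$. Use (15), and use $h_i\le2\Lambda^3\min(h_i,1/2)$ for $i>n$. This gives $\sum_{n<i\le t}h_i\le C\Lambda^7(at+\log\kappa)$, and (13) proves (14).

**Step 4: the flat coordinates do not arrive.** For each coordinate $l$, write
$$y_{t,l}=\bar y-S_l-Q_l,\qquad S_l=\sum_{j\le t\text{ ordinary}}\gamma_j\sigma_ju'_{j,l},$$
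where $Q_l$ collects the rare steps. No rare step occurs among the first $n$, so $|Q_l|\le k\Lambda\Gamma$. Given $\mathcal X$, the sums $S_l$ are independent and symmetric. Let $B$ be the maximum of $\gamma_j|\sigma_j|$ over ordinary steps $j\le t$.

*Case $B\ge\kappa^3\bar h$.* By conditioning on all signs except that of the largest term, $|S_l|\ge B$ with probability at least $1/2$. Since $\Gamma\le\kappa^2\bar h$, this event forces $|y_{t,l}|\ge B-\bar y-k\Lambda\Gamma\ge\bar y$.

*Case $B<\kappa^3\bar h$.* Rare steps also satisfy $\gamma_j|\sigma_j|\le\kappa^3\bar h$. Hence, for all $i\le t$,
$$\|x_i\|\le1+\sqrt k\sum_{j\le t}\gamma_j|\sigma_j|\le\kappa^5\bar h.$$
By (14), $|Q_l|\le Ck\Lambda^8\kappa^{1-\delta}\log\kappa\le\bar y/10$. With probability at least $1/2$ we have $S_l\le0$, which forces $y_{t,l}\ge0.9\bar y$.

In both cases there are $k$ conditionally independent events, each of probability at least $1/2$, and each forcing $|y_{t,l}|\ge0.9\bar y$. By Hoeffding's inequality, at least $0.4k$ of them occur, except with probability $e^{-k/50}$. When they do,
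$$F(\theta_t)-F^*\ge0.4k\,(0.9\bar y-\tfrac12)>\Delta/3.$$
A union bound over $t\le T$ proves part 2. ∎
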